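\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\range}{range}

\title{How Well Greed Works: A Multi-Step Analysis of Sampling Kaczmarz--Motzkin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Sampling Kaczmarz--Motzkin (SKM) method solves a consistent system $Ax=b$ by drawing $\beta$ equations and projecting onto the most violated one. Haddock and Ma bounded its progress in one step through the dynamic range of the residual. Their bound can hold with equality, and for normalized rows its worst case is the Randomized Kaczmarz rate $\lambda=\sigma_{\min}^2(A)/m$. We prove faster rates over many steps. For arbitrary row norms and varying sample sizes, the Haddock--Ma rate can be multiplied by an explicit factor between one and two. This factor exceeds one unless a row lies in the bottom singular subspace. For every normalized matrix of rank at least two and every $\beta\ge2$, the rate is at least $(1+c/\beta)\lambda$, where $c>0$ is an absolute constant. The gain previously guaranteed was of order $1/m$. A matching construction shows that the order $1/\beta$ is optimal, and that a larger sample can slow SKM down. For tall Gaussian matrices we determine the dynamic range uniformly over all iterates, which proves a conjecture of Haddock and Ma when $\beta$ is at most a power of $m/n$.
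\end{abstract}

\section{Introduction}

Row-action methods solve a large system $Ax=b$, with $A\in\mathbb{R}^{m\times n}$, while reading only a few equations at a time. The Kaczmarz method \cite{Kac} selects a row $a_i^\top$ and performs the projection
\[
x_k=x_{k-1}-\frac{a_i^\top x_{k-1}-b_i}{\|a_i\|^2}\,a_i .
\]
Throughout, the system is consistent, no row is zero, and $x_0\in\range(A^\top)$. The error $e_k=x_k-A^\dagger b$ then stays in $\range(A^\top)$. We write $\sigma_{\min}(A)$ for the least nonzero singular value and set
\[
\lambda=\sigma_{\min}^2(A)/m .
\]
A matrix is \emph{normalized} if its rows are unit vectors. We write $\E_k$ for expectation over step $k$ given the past, and we call $\alpha$ the \emph{rate} of a bound $\E\|e_k\|^2\le C(1-\alpha)^k\|e_0\|^2$.

Strohmer and Vershynin \cite{SV} proved that the Randomized Kaczmarz method (RK), which draws rows in proportion to their squared norms, has rate $\sigma_{\min}^2(A)/\|A\|_F^2$. Motzkin's method \cite{Agm,MS} always takes the most violated equation. De Loera, Haddock and Needell \cite{DHN} joined the two in SKM, which takes the most violated of $\beta$ random equations. For normalized matrices the classical analyses of all three methods give the rate $\lambda$.

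Haddock and Ma \cite{HM}, extending work of Haddock and Needell \cite{HN}, showed that a step of SKM does better when the residual entries differ in magnitude. Their theorem does not say whether the residuals that the method produces have this property. It also leaves open whether its inequality can be nearly tight at every step. We address both questions by following the error with potential functions other than $\|e_k\|^2$.

\section{Previous Results}

For $h\in\mathbb{R}^m\setminus\{0\}$ define
\[
N_\beta(h)^2=\binom m\beta^{-1}\sum_{|\tau|=\beta}\max_{i\in\tau}h_i^2,
\qquad
\gamma_\beta(h)=\frac{\beta N_1(h)^2}{N_\beta(h)^2}\in[1,\beta].
\]
If step $k$ uses sample size $\beta_k$, its \emph{dynamic range} is $\gamma_k=\gamma_{\beta_k}(Ae_{k-1})$. Let $i(\tau)$ be a row of the sample $\tau$ with largest absolute residual, with ties broken arbitrarily. The \emph{generalized SKM} method of \cite{HM} draws a $\beta_k$-subset $\tau$ with probability proportional to $\|a_{i(\tau)}\|^2$ and projects onto equation $i(\tau)$. For normalized matrices the subset is uniform, and this is ordinary SKM. Let $Z_k$ be the average of $\|a_{i(\tau)}\|^2$ over all $\beta_k$-subsets. The main theorem of \cite{HM} states that
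\begin{equation}\label{eq:HM}
\E_k\|e_k\|^2\le(1-\alpha_k)\|e_{k-1}\|^2,
\qquad
\alpha_k=\frac{\beta_k\lambda}{\gamma_kZ_k}.
\end{equation}
Equality holds when $e_{k-1}$ is a singular vector for $\sigma_{\min}(A)$. If $A$ is normalized and the residual is flat, meaning that its entries have equal magnitude, then $\alpha_k=\lambda$.

To our knowledge, the best worst-case rate for normalized SKM in terms of $\lambda$, $m$ and $\beta\ge2$ has been $\lambda m/(m-1)$. It comes from the observation that the equation just used has zero residual \cite{DHN}; see also \cite{BW,GMMN}. More can be said when many rows are orthogonal \cite{Nut,Yan}. Other analyses replace $\lambda$ by the best one-step constant of the selection rule \cite{Nut,GMMN}, or study rules that weight the whole residual \cite{GMMN,Ste,Col}. A variant that compares two residuals appears in \cite{Gro}.

Our bounds involve the parameter
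\[
\ell=\sigma_{\min}^2(A)\,\max_i\frac{a_i^\top(A^\top A)^\dagger a_i}{\|a_i\|^2}\in(0,1].
\]
It equals one exactly when some row lies in the bottom singular subspace. If the row norms and leverage scores are within constant factors of their averages, then $\ell=O(n\sigma_{\min}^2(A)/\|A\|_F^2)$. In that case $\ell$ is small as soon as $\sigma_{\min}^2(A)$ is well below the mean squared singular value. For normalized matrices and a fixed sample size, our results give the following.

\begin{corollary}\label{cor:main}
Let $A$ be normalized with rank at least two. SKM with sample size $\beta\ge2$ satisfies, for all $k$,
\[
\E\|e_k\|^2\le2\Big(1-\Big(1+\frac c\beta\Big)\lambda\Big)^k\|e_0\|^2,
\qquad
c=\max\Big\{\frac1{640},\frac{(1-\ell)^2}4\Big\}.
\]
Conversely, there is an absolute constant $C$ such that, for every sufficiently large $\beta$, the statement is false with $C$ in place of $c$, even if the prefactor may depend on the system.
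\end{corollary}

The rate exceeds $\lambda m/(m-1)$ once $m>\beta/c+1$. Table~\ref{tab} summarizes the comparison. All rates are per iteration and do not account for the cost of reading $\beta$ rows.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Setting & Previous rate & This paper\\
\hline
Any row norms, $\beta_k\le\beta$ & $\alpha_k$ \cite{HM} & $\big(1+\frac{(1-\ell)^2}{4\beta}\big)\alpha_k$\\
Gaussian, $\beta\le m/n\to\infty$ & $\alpha_k$ \cite{HM} & $\big(\frac2{1+\ell}-o(1)\big)\alpha_k$\\
Worst normalized matrix, $\beta\ge2$ & $\big(1+\frac1{m-1}\big)\lambda$ \cite{DHN} & $\big(1+\frac c\beta\big)\lambda$, sharp up to $c$\\
\hline
\end{tabular}
\caption{Guaranteed rates for SKM. The new rates hold for potential functions equivalent to $\|e\|^2$.}\label{tab}
\end{table}

\section{Main Results}

We prove two upper bounds. Theorem~\ref{thm:general} improves \eqref{eq:HM} for generalized SKM, with a gain that vanishes as $\ell\to1$. Theorem~\ref{thm:uniform} gives a gain over $\lambda$ that does not depend on the matrix. In both, $\beta_k$ may depend on the past.

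We first fix notation for one step from an error $e=e_{k-1}\ne0$. If $e=0$ there is nothing to prove. Put $\pi_i=1/m$. For vectors in $\mathbb{R}^m$, with operations taken entrywise, write
\[
\av f=\sum_i\pi_if_i,\qquad \av{f,g}=\av{fg},\qquad \|f\|_\pi^2=\av{f^2}.
\]
Let $\Sigma=\sum_i\pi_ia_ia_i^\top$, whose least nonzero eigenvalue is $\lambda$, and let $T=\lambda\Sigma^\dagger$. Then $0\preceq T\preceq I$, $T\Sigma T=\lambda T$, and $a_i^\top Ta_i\le\ell\|a_i\|^2$. The orthogonal projector onto $\range(A)$ is given by $(Pf)_i=\sum_j\pi_j\,a_i^\top\Sigma^\dagger a_j\,f_j$. The vectors
\[
r=Ae,\qquad y=ATe
\]
satisfy
\begin{equation}\label{eq:ry}
\|y\|_\pi^2\le\av{r,y}=\lambda\|e\|^2\le\|r\|_\pi^2 .
\end{equation}
Define $w$ by letting $\pi_iw_i$ be the probability that $i(\tau)=i$ for a \emph{uniform} $\beta_k$-subset $\tau$. Then $\av w=1$, and for every $h$,
\begin{equation}\label{eq:w}
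D:=\av{wr^2}=N_{\beta_k}(r)^2,
\qquad
\av{wh^2}\le N_{\beta_k}(h)^2\le\beta_k\|h\|_\pi^2 .
\end{equation}

The first potential adds the form $e^\top Te$ to the squared error. This form is familiar from the analysis of accelerated RK \cite{LW}. Here it must be controlled under a selection rule that depends on the iterate. Let $R\ge1$ be any number such that
\begin{equation}\label{eq:R}
\gamma_{\beta_k}(h)\le R\,\gamma_{\beta_k}(h')
\quad\text{for all nonzero }h,h'\in\range(A)
\end{equation}
and all sample sizes used. If $\beta_k\le\beta$, then $R=\beta$ is always admissible.

\begin{theorem}\label{thm:general}
Let $A$ have arbitrary row norms and $\ell<1$. Set
\[
\Theta=\frac{2R}{R+\ell+\sqrt{(R-1)(R-\ell^2)}}\ \ge\ 1+\frac{(1-\ell)^2}{4R},
\qquad
t=\sqrt{\frac{R-1}{\Theta-1}},
\]
and $U(e)=(\ell+t)\|e\|^2+e^\top Te$. With $\alpha_k$ as in \eqref{eq:HM}, generalized SKM satisfies
\[
\E_kU(e_k)\le(1-\Theta\alpha_k)\,U(e_{k-1}).
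\]
In particular, if $\alpha$ is a deterministic lower bound for all the $\alpha_j$, then
\[
\E\|e_k\|^2\le\Big(1+\frac1{\ell+t}\Big)(1-\Theta\alpha)^k\|e_0\|^2 .
\]
The prefactor is at most $2$ when $R\ge2$.
\end{theorem}

\begin{proof}
The square root in $\Theta$ is at most $R-(1+\ell^2)/2$, which gives the stated lower bound. The number $\Theta$ is the smaller root of
\[
(2-(1+\ell)x)^2-4(R-1)(x-1)=(1+\ell)^2x^2-4(R+\ell)x+4R .
\]
This polynomial is nonpositive at $x=2/(1+\ell)$, so $\Theta\le2/(1+\ell)$. Hence $t\ge\sqrt{R-1}$ and $2-(1+\ell)\Theta=2t(\Theta-1)$. Equivalently,
\begin{equation}\label{eq:Theta}
2+2t-t\Theta=(1+\ell+t)\Theta .
\end{equation}

Projecting onto equation $i$ replaces $e$ by $e'=e-r_ia_i/\|a_i\|^2$, and
\[
\|a_i\|^2\big(U(e)-U(e')\big)
=\Big(\ell+t-\frac{a_i^\top Ta_i}{\|a_i\|^2}\Big)r_i^2+2r_iy_i
\ge tr_i^2+2r_iy_i .
\]
Generalized SKM selects $i$ with probability $\pi_iw_i\|a_i\|^2/Z_k$. Put $f=P(wr)$. Since $y\in\range(A)$,
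\begin{equation}\label{eq:drop}
Z_k\big(U(e)-\E_kU(e_k)\big)\ge tD+2\av{f,y}.
\end{equation}

By homogeneity we may take $\|r\|_\pi=1$. Then $D=\beta_k/\gamma_k$ and $\av{f,r}=D$. For $h\in\range(A)$ with $\|h\|_\pi=1$, Cauchy--Schwarz, \eqref{eq:w} and \eqref{eq:R} give
\begin{equation}\label{eq:f}
\av{f,h}^2=\av{wrh}^2\le D\,N_{\beta_k}(h)^2\le RD^2 .
\end{equation}
So the component of $f$ orthogonal to $r$ has squared norm at most $(R-1)D^2$. Put $E=\lambda\|e\|^2\le1$. By \eqref{eq:ry}, the component of $y$ orthogonal to $r$ has squared norm at most $E(1-E)$. Therefore
\[
\av{f,y}\ge DE-D\sqrt{(R-1)E(1-E)} .
\]
Because $R-1=t^2(\Theta-1)$, we have
\[
2\sqrt{(R-1)E(1-E)}\le t(1-E)+t(\Theta-1)E .
\]
Substituting in \eqref{eq:drop} and using \eqref{eq:Theta},
\[
U(e)-\E_kU(e_k)\ge\frac{DE}{Z_k}(2+2t-t\Theta)
=\Theta\alpha_k(1+\ell+t)\|e\|^2\ge\Theta\alpha_kU(e).
\]
The remaining claims follow by iteration, since $U(e)/\|e\|^2\in[\ell+t,\,1+\ell+t]$.
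\end{proof}

As $\ell\to1$, the factor $\Theta$ tends to one and the rate returns to that of \eqref{eq:HM}. As $\ell\to0$ with $R=\beta=2$, it tends to $4-2\sqrt2>1.17$. As $R\to1$, it tends to $2/(1+\ell)$, whatever the sample size. We claim novelty only for sample sizes above one. For RK the second moments obey a linear recursion, which was analyzed exactly in \cite{AWL}.

\begin{remark}[Comparison with all one-step bounds]
Let $A$ be normalized, fix $\beta$, and let $\Gamma$ be the maximum of $\beta/\gamma_\beta$ on $\range(A)\setminus\{0\}$. Since \eqref{eq:HM} is an equality at a bottom singular vector $v$, no one-step bound on $\|e\|^2$ that is valid at all points has rate above $\Gamma\lambda$. Theorem~\ref{thm:general} gives the rate $\Theta\Gamma\lambda/R$. It therefore beats every such bound when $\Theta>R$.
\end{remark}

\begin{remark}[The factor two]
In the same setting, \eqref{eq:f} gives $\|f\|_\pi^2\le\Gamma D$ at every scale of $e$, and so $\|f-\Gamma r\|_\pi^2\le\Gamma(R-1)D$. Start from $e_0=v$ with $\|v\|=1$. We have $\E_k\,v^\top e_k=v^\top e-\av{f,Av}$, and the expected values of $D$ over all steps sum to at most one. Hence
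\[
(\E\|e_k\|^2)^{1/2}\ge\E\,v^\top e_k\ge(1-\Gamma\lambda)^k-\sqrt{(R-1)\Gamma\lambda k}.
\]
So as $R\to1$, the factor two cannot be exceeded on the time scale $1/(\Gamma\lambda)$.
\end{remark}

If all nonzero singular values are equal, then $y=r$ and the quadratic potential adds nothing. The gain must then come from the fact that random projections disturb a flat residual. To measure this we use a smoothed $\ell^1$ norm of $y$. Pairing the error with an $\ell^1$ norm of its coefficients is an idea from the study of greedy approximation \cite{DT}, and the smoothing is Huber's \cite{Hub}.

\begin{theorem}\label{thm:uniform}
Let $A$ be normalized with rank at least two, and suppose $2\le\beta_k\le\beta$ for all $k$. Then SKM satisfies
\[
\E\|e_k\|^2\le1.01\Big(1-\Big(1+\frac1{640\beta}\Big)\lambda\Big)^k\|e_0\|^2 .
\]
\end{theorem}

\begin{proof}
Since $\Sigma$ has trace one and rank at least two, $\lambda\le1/2$. Let $\delta=1/12$ and
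\[
\phi(s)=\min_{\theta\ge\delta}\frac12\Big(\frac{s^2}\theta+\theta\Big)
=\begin{cases}|s|,&|s|\ge\delta,\\ (s^2+\delta^2)/(2\delta),&|s|<\delta.\end{cases}
\]
With $\rho=\sqrt\lambda\,\|e\|$, define
\[
W(e)=\rho^2\big(1-\av{\phi(y/\rho)}\big),
\qquad
V(e)=\rho^2-\frac{W(e)}{80\beta},
\]
and $W(0)=V(0)=0$. From $0\le\phi(s)\le(1+s^2)/2$ and \eqref{eq:ry} we get $0\le W\le\rho^2$.

By homogeneity take $\rho=1$, and let $G=D-1\ge0$. Then
\begin{equation}\label{eq:rho}
\E_k\,\lambda\|e_k\|^2=1-\lambda-\lambda G ,
\end{equation}
so $G$ measures the progress in excess of the RK rate. We will show that a step with little excess progress raises $W$ relative to the squared error:
\begin{equation}\label{eq:key}
\E_kW(e_k)\ge(1-\lambda)W(e)+\frac\lambda8-80\beta\lambda G .
\end{equation}
Given this, the terms in $G$ cancel in $V$. Since $V(e)\le1$, we obtain
\[
\E_kV(e_k)\le(1-\lambda)V(e)-\frac\lambda{640\beta}
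\le\Big(1-\lambda-\frac\lambda{640\beta}\Big)V(e).
\]
The theorem follows because $\frac{159}{160}\rho^2\le V\le\rho^2$. It remains to prove \eqref{eq:key}.

\emph{Step 1: if $G$ is small, then $r$ and $y$ are close and nearly flat.}
The maximum over the sample stochastically dominates the maximum over two independent rows. By Jensen's inequality in $j$ and $\|r\|_\pi\ge1$,
\[
D\ge\|r\|_\pi^2+\sum_{i,j}\pi_i\pi_j(r_j^2-r_i^2)_+\ge\|r\|_\pi^2+\av{(1-r^2)_+}.
\]
Also $\|r-y\|_\pi^2\le\|r\|_\pi^2-1$ by \eqref{eq:ry}. With $d=(1-r^2)_++(r-y)^2$, these two facts give
\begin{equation}\label{eq:flat}
\av d\le G,\qquad \av{(r^2-1)_+}\le G .
\end{equation}
The selected residual is at least as large in magnitude as that of a random member of the sample, so $\av{w(1-r^2)_+}\le\av{(1-r^2)_+}\le G$. Since $\av{w(r^2-1)}=G$,
\begin{equation}\label{eq:wflat}
\av{w(r^2-1)_+}\le2G,\qquad \av{w|r^2-1|}\le3G .
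\end{equation}
Put $p=(|r|-1)_+$, $q=(1-|y|)_+$ and $\zeta=\phi'(y)-r$. We claim that
\begin{equation}\label{eq:pq}
\av{wp^2}\le2G,\qquad \av{q^2}\le G,\qquad \av{\zeta^2}\le5G .
\end{equation}
The first bound holds because $p^2\le(r^2-1)_+$.

For the second, we check that $q^2\le d$ entrywise. If $|r_j|\ge1$, then $q_j\le|r_j-y_j|$. Otherwise $d_j=1-2r_jy_j+y_j^2\ge(1-|y_j|)^2$.

For the third, we check that $\zeta^2\le4d+(r^2-1)_+$. By symmetry let $y_j\ge0$. If $y_j\le1$, then $y_j\le\phi'(y_j)\le1$, so $|\zeta_j|\le q_j+|r_j-y_j|\le2\sqrt{d_j}$. If $y_j>1$, then $\zeta_j=1-r_j$. Its square is at most $(y_j-r_j)^2$ when $r_j<1$, and at most $r_j^2-1$ when $r_j\ge1$.

\emph{Step 2: the effect of one projection.}
Let $K_{ij}=a_i^\top Ta_j$. This matrix is symmetric, and
\begin{equation}\label{eq:K}
|K_{ij}|\le1,\qquad \sum_j\pi_jK_{ij}^2\le\lambda,\qquad \sum_j\pi_jK_{ij}h_j=\lambda(Ph)_i .
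\end{equation}
Suppose row $i$ is selected, and let $\tilde y,\tilde\rho,\tilde W$ be the new values of $y,\rho,W$. With $u_i=\lambda r_i^2\in[0,1]$,
\[
\tilde y_j=y_j-r_iK_{ij},\qquad \tilde\rho^{\,2}=1-u_i .
\]
The function $\phi$ is $C^1$, with $\phi''=1/\delta$ on $(-\delta,\delta)$ and $\phi''=0$ outside. Taylor's formula gives
\[
\phi(s+\Delta)-\phi(s)-\phi'(s)\Delta\le\frac1{2\delta}\big(|\Delta|-(|s|-\delta)_+\big)_+^2 .
\]
Since $|K_{ij}|\le1$,
\[
|r_iK_{ij}|-(|y_j|-\delta)_+\le|K_{ij}|\,(|r_i|-|y_j|+\delta)\le|K_{ij}|\,(\delta+p_i+q_j).
\]
Average over $j$, using \eqref{eq:K} and $P\phi'(y)=r+P\zeta$. This yields
\[
\av{\phi(\tilde y)}\le1-W-u_i-\lambda r_i(P\zeta)_i+\varepsilon_i,
\qquad
\varepsilon_i=\sum_j\pi_jK_{ij}^2\Big(\delta+\frac{2p_i^2+2q_j^2}\delta\Big).
\]
The quantity $\rho\,\phi(s/\rho)=\min_{\theta\ge\delta\rho}\frac12(s^2/\theta+\theta)$ is nondecreasing in $\rho$. Hence $\tilde W\ge\tilde\rho\,(\tilde\rho-\av{\phi(\tilde y)})$, and this also holds when $\tilde\rho=0$. Moreover $1-u_i\le\tilde\rho\le1$ and
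\[
\tilde\rho\,(\tilde\rho-1+u_i)=\tilde\rho^{\,2}(1-\tilde\rho)\ge\tfrac12u_i(1-u_i).
\]
We conclude that
\begin{equation}\label{eq:onerow}
\tilde W\ge(1-u_i)W+\tfrac12u_i(1-u_i)-\lambda|r_i|\,|(P\zeta)_i|-\varepsilon_i .
\end{equation}

\emph{Step 3: averaging over the selected row.}
We bound the four terms of \eqref{eq:onerow} in turn. Since $W\le1$,
\[
\av{w(1-u)}\,W\ge(1-\lambda)W-\lambda G .
\]
The map $u\mapsto u(1-u)$ is $1$-Lipschitz on $[0,1]$. So \eqref{eq:wflat} and $\lambda\le1/2$ give
\[
\tfrac12\av{wu(1-u)}\ge\tfrac12\big(\lambda(1-\lambda)-3\lambda G\big)\ge\lambda\big(\tfrac14-\tfrac32G\big).
\]
By \eqref{eq:w} and \eqref{eq:pq},
\[
\av{w|r||P\zeta|}\le\tfrac1{24}D+6\av{w(P\zeta)^2}\le\tfrac1{24}(1+G)+30\beta G .
\]
Finally, $\sum_i\pi_iw_iK_{ij}^2\le\beta\lambda$ by \eqref{eq:w} and \eqref{eq:K}. Using $\beta\ge2$,
\[
\av{w\varepsilon}\le\lambda\Big(\delta+\frac{4G+2\beta G}\delta\Big)\le\lambda\big(\tfrac1{12}+48\beta G\big).
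\]
The constant terms total $\lambda(\frac14-\frac1{24}-\frac1{12})=\lambda/8$. The coefficient of $-\lambda G$ is $\frac{61}{24}+78\beta\le80\beta$. This proves \eqref{eq:key}.
\end{proof}

The upper bound in Corollary~\ref{cor:main} follows from Theorem~\ref{thm:uniform}, together with Theorem~\ref{thm:general} for $R=\beta$ and $\alpha=\lambda$. We have not optimized the constant $640$.

\begin{remark}[Separation from RK]
If $A$ is normalized and its nonzero singular values are equal, then RK has $\E\|e_k\|^2=(1-\lambda)^k\|e_0\|^2$ exactly. On every such system of rank at least two, Theorem~\ref{thm:uniform} shows that SKM has a strictly larger rate than RK itself. This includes matrices formed from columns of a Hadamard matrix, where some residuals are flat and the worst case of \eqref{eq:HM} shows no gain.
\end{remark}

\begin{remark}[Keeping the dynamic range]
For $\theta\in[0,1]$, use the potential $\rho^2-\theta W/(80\beta)$. Since $G\ge\beta_k/\gamma_k-1$, equations \eqref{eq:rho} and \eqref{eq:key} show that step $k$ contracts it in expectation by the factor
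\[
1-\lambda\Big[(1-\theta)\frac{\beta_k}{\gamma_k}+\theta\Big(1+\frac1{640\beta}\Big)\Big].
\]
The case $\theta=0$ is \eqref{eq:HM} for normalized matrices.
\end{remark}

\begin{remark}[Unnormalized rows]
For general $A$ of rank at least two, draw $\beta_k$ rows independently with probabilities $\pi_i=\|a_i\|^2/\|A\|_F^2$ and project onto the farthest sampled hyperplane. The proof of Theorem~\ref{thm:uniform} applies unchanged to the rows $a_i/\|a_i\|$ with these weights. It gives the rate $(1+\frac1{640\beta})\,\sigma_{\min}^2(A)/\|A\|_F^2$, with a sampling law that does not depend on the iterate.
\end{remark}

\section{Analysis of the Dynamic Range}

We now examine the two extremes of Theorem~\ref{thm:general}. For tall Gaussian matrices the dynamic range is nearly constant, so $R$ is close to one. We then construct matrices on which the residual stays nearly flat, so that the gain is only of order $1/\beta$.

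\subsection{Gaussian Matrices}

Haddock and Ma estimated an averaged dynamic range of Gaussian matrices by $O(n\beta/\log\beta)$, and conjectured that the factor $n$ can be removed. The next bound holds for all residuals at once, so the dependence of the iterates on $A$ causes no difficulty. Its proof is the standard argument for Dvoretzky's theorem. Let $\nu_\beta=\E\max_{i\le\beta}g_i^2$ for independent standard Gaussians $g_i$, and recall that $\nu_\beta\sim2\log\beta$.

\begin{proposition}\label{prop:gauss}
Let $A=XM$, where $X\in\mathbb{R}^{m\times n}$ has independent standard Gaussian entries, $m>9n$, and $M$ is any nonzero $n\times n$ matrix. Fix $\beta$. With probability at least $1-4e^{-n/2}$, every nonzero $h\in\range(A)$ satisfies
\[
\frac{\sqrt{\nu_\beta}-3\sqrt{\beta n/m}}{1+3\sqrt{n/m}}
\le\sqrt{\frac\beta{\gamma_\beta(h)}}\le
\frac{\sqrt{\nu_\beta}+3\sqrt{\beta n/m}}{1-3\sqrt{n/m}} .
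\]
\end{proposition}

\begin{proof}
Let $N$ be a norm on $\mathbb{R}^m$ with $N\le\kappa\|\cdot\|$, and let $g$ be a standard Gaussian vector. The Chevet--Gordon inequalities \cite{Gor} state that
\[
\E N(g)-\kappa\sqrt n\le\E\min_{\|x\|=1}N(Xx)\le\E\max_{\|x\|=1}N(Xx)\le\E N(g)+\kappa\sqrt n .
\]
Take $N=N_\beta$ and $\kappa=\sqrt{\beta/m}$. Then $\E N(g)^2=\nu_\beta$, and the Gaussian Poincar\'e inequality gives $|\E N(g)-\sqrt{\nu_\beta}|\le\kappa$. The minimum and the maximum are $\kappa$-Lipschitz functions of $X$. By Gaussian concentration, with probability at least $1-2e^{-n/2}$,
\[
|N_\beta(Xx)-\sqrt{\nu_\beta}|\le3\sqrt{\beta n/m}\quad\text{for all unit }x .
\]
Apply the same estimate with sample size one, divide, and use $\range(A)\subseteq\range(X)$.
\end{proof}

Let $m/n\to\infty$. Then $\beta n/(m\nu_\beta)\to0$ uniformly for $\beta\le m/n$. In that range, on the event of the proposition,
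\[
\gamma_k=(1+o(1))\,\beta/\nu_\beta\quad\text{at every iteration.}
\]
We may thus take $R=1+o(1)$, and Theorem~\ref{thm:general} holds with $\Theta=2/(1+\ell)-o(1)$. For larger $\beta$, apply the proposition at $\lfloor m/n\rfloor$ and use that $N_\beta$ increases with $\beta$. This proves the conjectured bound $\gamma_k=O(\beta/\log\beta)$ whenever $\beta\ge2$ is at most a fixed power of $m/n$. We make no claim beyond that range.

\subsection{Matrices with Nearly Flat Residuals}

The following theorem gives the converse in Corollary~\ref{cor:main}. It also shows that the order $1/R$ in Theorem~\ref{thm:general} cannot be improved.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. For every sufficiently large $\beta$ there are a normalized matrix $A$ of full column rank with $\ell\le\beta^{-4}$, and a unit vector $e_0$, such that SKM with sample size $\beta$ satisfies
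\[
\E\|e_k\|^2\ge\frac12\Big(1-\Big(1+\frac{C_0}\beta\Big)\lambda\Big)^k
\quad\text{for all }k,
\]
however ties are broken.
\end{theorem}

In the construction, each useful projection creates a side error that the greedy rule then spends a step removing. A priority order among the rows keeps the fraction of disturbed residual entries at $O(1/\beta)$.

\begin{proof}
All estimates below are for large $\beta$. Put
\[
L=\lfloor\beta/60\rfloor,\qquad Q=\beta^3,\qquad J=LQ,\qquad s=\beta^{-5}.
\]
Split $\{1,\dots,J\}$ into blocks $I_1,\dots,I_L$ of size $Q$. Choose acute angles $\theta_1>\dots>\theta_L$ with $\sin\theta_1=s<\tan\theta_L$. Let $v,z,u_1,\dots,u_J$ be an orthonormal basis of $\mathbb{R}^{J+2}$. Set $\omega_1=12$ and $\omega_i=i^{-2}$ for $i\ge2$. We use the following unit rows, where $j\in I_i$:
\[
\begin{array}{ll}
p_j=\sin\theta_i\,v+\cos\theta_i\,u_j&\text{with weight }1/J,\\[2pt]
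u_j&\text{with weight }\omega_i/(\beta Q),\\[2pt]
g_\pm=\frac1{4Q}\sum_{j'}u_{j'}\pm\sqrt{1-\frac J{16Q^2}}\;z&\text{with weight }1/\beta\text{ each.}
\end{array}
\]
The total weight $\Omega$ lies in $[1,1+15/\beta]$. The weights are rational, and we form $A$ by repeating each row in proportion to its weight. As the number of copies grows, $\Sigma$ is unchanged and the law of the sample tends to that of $\beta$ independent draws. We estimate probabilities for independent draws. These estimates are strict inequalities for finitely many events concerning one sample, so they also hold once the number of copies is large enough.

\emph{Step 1: the spectrum.}
Clearly $\lambda\le v^\top\Sigma v\le s^2$ once $A$ has full column rank. Replacing each $p_j$ by $sv+u_j$ changes the smallest singular value of $A/\sqrt m$ by at most $2s^2$. Let $e=\xi v+\chi z+\sum_j\eta_ju_j$, let $\bar\eta$ be the mean of the $\eta_j$, and put $H=L^2/(8\beta)$. After the replacement,
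\begin{align*}
\Omega\,e^\top\Sigma e
&\ge(s\xi+\bar\eta)^2+(H-1)\bar\eta^2+\frac{\|\eta\|^2}J+\frac{\chi^2}\beta\\
&\ge(1-1/H)\,s^2\|e\|^2 .
\end{align*}
Since $H$ is of order $\beta$, the matrix $A$ has full column rank and
\begin{equation}\label{eq:lam}
(1-O(1/\beta))\,s^2\le\lambda\le s^2 .
\end{equation}
Each distinct row $a$ makes up a fraction at least $\beta^{-6}$ of all rows. Thus $a^\top\Sigma^{-1}a\le\beta^6$, and $\ell\le\beta^{-4}$.

\emph{Step 2: the dynamics.}
Start from $e_0=v$. We follow errors of the form
\[
e=\xi v-\sum_i\sum_{j\in S\cap I_i}\xi_j\tan\theta_i\,u_j ,
\]
where initially $S=\emptyset$ and $\xi=1$. A step on row $p_j$ with $j\in I_i\setminus S$ multiplies $\xi$ by $\cos^2\theta_i\ge1-s^2$ and adds $j$ to $S$, with $\xi_j$ equal to the new $\xi$. A step on row $u_j$ with $j\in S$ removes $j$ from $S$ and leaves $\xi$ unchanged. Let $t_j$ be the number of steps since $j$ last entered $S$, with $t_j=0$ for $j\notin S$.

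Put $S_i=|S\cap I_i|$, $Q_i=Q/(2i^2)$ and $t_*=2\beta^7$. Call the state \emph{safe} if $S_i<Q_i$ for all $i$ and $t_j<t_*$ for all $j$. In a safe state $|S|<Q$, and every $j\in S$ has
\[
\xi\le\xi_j\le(1-s^2)^{-t_*}\xi=(1+o(1))\xi .
\]
The absolute residuals, divided by $s\xi$, are then as follows:
\[
\begin{array}{c|c|c|c|c}
u_j,\ j\in S&p_j,\ j\in I_i\setminus S&g_\pm&p_j,\ j\in S&u_j,\ j\notin S\\ \hline
>1&\sin\theta_i/s\in(0.9,1]&<0.3&<0.1&0
\end{array}
\]
Call a sample \emph{regular} if it contains some $p_j$ with $j\notin S$. These rows have total probability $1-O(1/\beta)$, so a sample is irregular with probability less than $e^{-\beta}$. If a regular sample contains some $u_j$ with $j\in S$, then one index leaves $S$. Otherwise one index enters $S$. It comes from the first block that has a sampled $p_j$ with $j\notin S$.

\emph{Step 3: transition probabilities.}
Fix a safe state and put $\mu=\beta^{-6}$. For $j\in S\cap I_i$, consider the event that the sample is regular and contains exactly one row of type $u$, namely $u_j$. On this event $j$ leaves $S$. Its probability is at least
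\begin{equation}\label{eq:leave}
\frac{\omega_i}{Q\Omega}\Big(1-\frac{13}\beta\Big)^{\beta-1}-e^{-\beta}>\frac{e^{-14}\omega_i}Q>2\mu .
\end{equation}
Let $P_i^+$ and $P_i^-$ be the probabilities that the sample is regular and $S_i$ goes up or down, respectively. We claim that
\begin{equation}\label{eq:updown}
S_i\ge Q_i/2\quad\Longrightarrow\quad P_i^-\ge6\mu\ \text{ and }\ P_i^+\le P_i^-/3 .
\end{equation}

Let $i\ge2$. Summing \eqref{eq:leave} over $j\in S\cap I_i$ gives $P_i^->e^{-14}/(4i^4)\ge6\mu$. For $S_i$ to go up, the sample must miss every $p_j$ with $j\notin S$ in the first $i-1$ blocks. At least half of each block lies outside $S$, so
\[
P_i^+\le\exp\Big(-\frac{\beta(i-1)}{2L\Omega}\Big)<e^{-20(i-1)}<\frac{e^{-14}}{12i^4}.
\]

Let $i=1$. The rows $u_j$ with $j\in S\cap I_1$ have weight at least $3/\beta$. The sample misses them with probability at most $e^{-3/\Omega}<0.06$, so $P_1^+<0.06$. It contains a row of type $u$ from a later block with probability at most $\sum_{i\ge2}i^{-2}<0.65$. Hence $P_1^->0.29-e^{-\beta}>0.25$. This proves \eqref{eq:updown}.

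\emph{Step 4: survival for all times.}
Define
\[
\Phi=\sum_{i=1}^L2^{S_i-Q_i}+\sum_{j=1}^J(1+\mu)^{t_j-t_*}.
\]
A state with $\Phi<1$ is safe. From such a state we bound the expectation of each new term, restricted to regular samples.

If $S_i\ge Q_i/2$, then by \eqref{eq:updown} the $i$th block term is multiplied in expectation by at most $1+P_i^+-P_i^-/2\le1-\mu$. Otherwise its new value is at most $2^{1-Q_i/2}\le e^{-\beta}$. By \eqref{eq:leave}, each age term has new expectation at most $(1-2\mu)(1+\mu)\le1-\mu$ times its old value, plus $(1+\mu)^{-t_*}\le e^{-\beta}$. Put $\epsilon=(L+J+1)e^{-\beta}\le\mu$. Then
\[
\E_k\big[(1-\Phi_k)\mathbf 1_{\text{regular}}\big]
\ge1-\epsilon-(1-\mu)\Phi_{k-1}\ge(1-\epsilon)(1-\Phi_{k-1}).
\]
Let $\mathcal G_k$ be the event that the first $k$ samples are regular and $\Phi_0,\dots,\Phi_k<1$. Discarding outcomes with $\Phi_k\ge1$ can only increase the left side, and $\Phi_0\le\epsilon$. By induction,
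\[
\mathbb P(\mathcal G_k)\ge\E\big[(1-\Phi_k)\mathbf 1_{\mathcal G_k}\big]\ge(1-\epsilon)^{k+1}.
\]

On $\mathcal G_k$ every step adds or removes one index, so at most $(k+Q)/2$ steps add one. Therefore $\|e_k\|^2\ge\xi^2\ge(1-s^2)^{k+Q}$ on this event. Since $Qs^2=\beta^{-7}$,
\[
\E\|e_k\|^2\ge\tfrac12(1-s^2-\epsilon)^k .
\]
The theorem follows from \eqref{eq:lam} and $\epsilon\le s^2/\beta$.
\end{proof}

\begin{remark}[A larger sample can be slower]
On this system, Theorem~\ref{thm:general} gives SKM with sample size two a rate of at least $1.17\lambda$. With sample size $\beta$ the rate is at most $(1+C_0/\beta)\lambda$. So for large $\beta$, the greedier method needs more iterations to reach a small mean squared error.
\end{remark}

\section{Conclusion}

Although the Haddock--Ma inequality is sharp for a single step, its rate improves over many steps by the factor $\Theta$ of Theorem~\ref{thm:general}. This factor approaches two when $\ell$ is small and the dynamic range is nearly constant. Over all normalized systems of rank at least two, the guaranteed relative gain of SKM over the rate $\lambda$ is of order exactly $1/\beta$. Two questions remain open. One is the best constant in this gain, in particular for $\beta=2$. The other is whether Theorem~\ref{thm:uniform} extends to the iterate-dependent sampling law of generalized SKM when the row norms differ.

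\end{document}
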